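# A Dynamical Cavity Method, Annealing, and Sampling from Spiked Wigner Posteriors with a Unique Stable Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from the posterior of a rank-one spike observed in Gaussian noise, where the coordinates of the spike are i.i.d. from a finitely supported prior. We prove that an annealed Metropolis chain samples in polynomial time, to any inverse-polynomial total variation error, whenever state evolution has a unique stable fixed point and that fixed point is nondegenerate. For centered priors we also exclude the spectral threshold itself. Up to boundary cases, this is the whole regime in which sampling is expected to be tractable. It contains $\mathbb Z_2$-synchronization at every noncritical signal-to-noise ratio, and every finite prior at large signal-to-noise ratio, where algorithmic stochastic localization gave only Wasserstein guarantees.

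The chain anneals the noise in the data rather than the temperature, and it avoids phase transitions by using side information extracted from the data it has not yet used. The analysis is a cavity method for relaxation times. It needs neither a Poincaré inequality nor a constant bound on covariance matrices.

## 1 Introduction

A basic task in Bayesian statistics is to sample from a high-dimensional posterior. A standard test case is the *spiked Wigner model*. Draw $x\sim\pi^{\otimes N}$ for a prior $\pi$ on $\mathbb R$, and observe
$$Y=\frac{\lambda}{\sqrt N}\,xx^\top+\sqrt\lambda\,W .$$
Here $W$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The posterior is a spin glass:
$$\mu_Y(\sigma)\propto\pi^{\otimes N}(\sigma)\exp\Big(\frac{\sigma^\top Y\sigma}{2\sqrt N}-\frac{\lambda|\sigma|^4}{4N}\Big).$$

**Estimation.** For $a\sim\pi$ and $z\sim\mathcal N(0,1)$, let
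$$F(\gamma)=\mathbb E\big[\mathbb E[a\mid \gamma a+\sqrt\gamma z]^2\big].$$
The overlap that approximate message passing (AMP) attains with $x$ follows the *state evolution* $q\mapsto F(\lambda q)$ [MV21]. The Bayes-optimal overlap is a fixed point of this map [LM19]. AMP is conjectured to be optimal among efficient estimators [LKZ17, MWe22].

**Sampling.** Montanari and Wu [MW23] used algorithmic stochastic localization to sample from $\mu_Y$ for discrete priors and sufficiently large $\lambda$. Their error is $o(\sqrt N)$ in Wasserstein distance, which does not control the posterior probabilities of general events. Huang, Mohanty, Rajaraman and Wu [HMRW24] showed that simulated annealing matches stochastic localization for spherical spin glasses, in total variation. They posed total variation sampling from spiked matrix posteriors as an open problem, and asked whether annealing achieves it.

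### 1.1 Sampling from spiked matrix posteriors

Our condition is that, for some $q_*\ge0$,
$$F(\lambda q)>q\ \text{ on }(0,q_*),\qquad F(\lambda q)<q\ \text{ on }(q_*,\infty),\qquad \lambda F'(\lambda q_*)<1. \tag{UFP}$$
Write $\rho=\mathbb E a^2$.

**Theorem 1.1.** *Let $\pi$ be finitely supported and not a point mass, and let $\lambda>0$ satisfy (UFP). If $\pi$ has mean zero, assume also $\lambda\rho^2\ne1$. For every $K$ there is an annealed Metropolis algorithm, running in time $N^{C(\pi,\lambda,K)}$, whose output law $\nu_Y$ satisfies*
$$\mathbb E\,d_{\rm TV}(\nu_Y,\mu_Y)\le N^{-K}\qquad\text{for all large }N.$$

**Corollary 1.2.** *The conclusion holds (a) for the uniform prior on $\{\pm1\}$ and every $\lambda\neq1$, and (b) for every $\pi$ as above and all sufficiently large $\lambda$.*

*Proof.* In (a), $F$ is strictly concave with $F(0)=0$ and $F'(0)=1$ [DAM17]. In (b), the best linear estimator gives $F(\gamma)\ge\rho^2\gamma/(1+\rho\gamma)$, so $F(\lambda q)>q$ for $0<q<\rho-1/\lambda$. Also $F'(\gamma)$ decays exponentially for a finite prior, so $\lambda F'(\lambda q)<1$ for $q\ge\rho/2$. ∎

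**Remark 1.3.** Apart from boundary cases, failure of (UFP) means that there are at least two stable fixed points. If the lowest is not the Bayes-optimal overlap, a sampler would yield an estimator that beats AMP. If it is, the posterior is predicted to be shattered [LKZ17, GDKZ24]. So (UFP) is the analogue of the non-shattering condition in [HMRW24], and we expect it to be sharp. We do not prove hardness. Stochastic localization is predicted to fail in part of the region (UFP) [GDKZ24].

**Remark 1.4.** The algorithm runs a single-site chain while the Hamiltonian changes slowly. It does not follow the cooling path $\beta\mapsto\beta H$, and we make no claim about that path. Running time counts real arithmetic operations and Gaussian samples.

### 1.2 Related work

**The Sherrington–Kirkpatrick model.** The prior on $\{\pm1\}$ with $\lambda<1$ is the planted version of the high-temperature SK model. Wasserstein sampling for SK began with [AMS22]. Total variation samplers and functional inequalities were obtained recently [DLSS26, LSS26, DHMR26, HLY26, Ope26], so we do not regard that case as new. Mixing under a strong external field is proved in [BAR26]. To our knowledge, Theorem 1.1 is the first total variation guarantee for general finite priors, and the first covering all $\lambda>1$ in $\mathbb Z_2$-synchronization.

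**Ideas we build on.** The static cavity method is classical [Tal11]. The variational formula for the resolvent is familiar from Kipnis–Varadhan theory [KV86]. Our use of pins adapts the pinning lemma [Mon08], and Lemma 4.1 is a relative of variance conservation in localization schemes [CE22]. The annealing path is modeled on Guerra's interpolation [Gue03]. Its construction uses Bolthausen's conditioning technique [Bol14], and is in the spirit of the TAP planted model of [HMP24]. That annealing needs less than a Poincaré inequality is also a theme of [HJLWZ26].

### 1.3 Open problems

**Problem 1.5.** For which priors does ordinary cooling sample from $\mu_Y$?

**Problem 1.6.** Our exponent $C$ is large. Is there a total variation sampler under (UFP) that runs in time $N^{2+o(1)}$?

### 1.4 Organization

Section 2 outlines the proof and Section 3 fixes notation. Section 4 introduces slow variance. Section 5 constructs the annealing path and reduces Theorem 1.1 to a relaxation estimate, which Sections 6 and 7 prove. Appendix A contains the static estimates.

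## 2 Technical overview

**Only low-degree functions need to relax.** Consecutive measures on a fine annealing path have a density ratio that is very nearly a polynomial of degree $8$. It is therefore enough that the equilibrium autocorrelations of such polynomials fall below $N^{-D}$ in polynomial time, for every $D$.

**The cavity recursion.** Let $Q(\tau)$ be the variance of a spin that survives on time scale $\tau$. A spin can remember its past only through the other spins. So we delete it, run the dynamics of the others for time $\tau$, and treat the endpoint as side information. State evolution converts this information into information about the deleted spin, and under (UFP) the conversion is a contraction. This gives, roughly,
$$Q(\Gamma\tau)\le\theta\,Q(\tau)+O(1/\tau)$$
for constants $\Gamma$ and $\theta<1$. We iterate $O(\log N)$ times.

The difficulty is that the usual cavity errors are additive and far larger than $N^{-D}$. We make them small *multiples* of $Q$. Higher-degree slow modes are bounded by first-degree slow modes of systems with a few noisy pins, and a pigeonhole argument selects a good number of pins. The mode along the posterior mean need not contract by itself, so it gets its own damped recursion.

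**The path.** Adding noise to $Y$ gives data $Y_t$ at every lower signal-to-noise ratio $t$. The posteriors given $Y_t$ alone can undergo a phase transition. To avoid it, we multiply the unused data $Y_\lambda-Y_t$ by a few AMP iterates. Up to a polynomial likelihood ratio, the result is an *independent* noisy observation of $x$. It is strong enough to hold the overlap near $q_*$, and it vanishes at $t=\lambda$.

## 3 Preliminaries

**Notation.** By rescaling $x$ and $\lambda$, we assume that the support $\mathcal X$ of $\pi$ lies in $[-1,1]$.

- On $\mathbb R^n$, $u\cdot v$ and $|u|$ are Euclidean, and $\langle u,v\rangle=u\cdot v/n$.
- For a vector or tensor, $\|\cdot\|^2$ is the *mean* of the squared entries.
- We write $\mu(f)=\int f\,d\mu$, and $|\cdot|_1$ for the $\ell_1$ norm of a signed measure.
- The mean and covariance of a positive measure are those of its normalization.
- Constants $c,C$ may change from line to line, and $N$ is large.

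### 3.1 Side information

Let $\eta(h,\gamma)$ and $V=\partial_h\eta$ be the posterior mean and variance of $a$ given $h=\gamma a+\sqrt\gamma z$. Then $F'=\mathbb EV^2>0$, and $F''$ is bounded [GWSV11].

The law $\mathbb P_{t,b}$ on $n\le N$ sites draws $x\sim\pi^{\otimes n}$ and the data
$$Y_t=\tfrac{t}{\sqrt N}xx^\top+\sqrt t\,W,\qquad y=bx+\sqrt b\,z .$$
Its posterior is $\mu\propto e^{H}\pi^{\otimes n}$, where
$$H(\sigma)=\frac{\sigma^\top Y_t\sigma}{2\sqrt N}-\frac{t|\sigma|^4}{4N}+y\cdot\sigma-\frac b2|\sigma|^2. \tag{1}$$
Given the data, $x$ is itself a sample from $\mu$.

Call $(t,b)$ *regular* if there is $q=q(t,b)\ge0$ such that $F(b+tr)-r$ is positive on $(0,q)$ and negative on $(q,\infty)$, and $tF'(b+tq)<1$. The function $q$ is continuous on the regular pairs.

A compact set $\mathcal K$ of regular pairs is *admissible* if $q\equiv0$ on it or $q>0$ on it. By compactness there are then $\theta<1$ and $\delta_0>0$ such that, on $\mathcal K$,
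$$F(\gamma+ts)-F(\gamma)\le\theta s\qquad\text{whenever }s,\gamma\ge0,\ |\gamma-b-tq|\le\delta_0. \tag{2}$$
All estimates below are uniform over $\mathcal K$. We write $\bar t$ for the largest $t$ occurring in $\mathcal K$.

### 3.2 Noisy pins

A *pin* is a uniformly random site $i$ together with a sign $\xi$ drawn with probability $p_{i\xi}(x)=\frac12+\frac14\xi x_i$. Different pins are conditionally independent given $x$. The likelihood of $l$ pins is a product $p=p_{I\xi}$, with $4^{-l}\le p\le1$ and $\max p\le 3^l\min p$. Hence, if $\omega$ has mean $m$ and $\|\mathrm{Cov}(\omega)\|_{\rm op}\le\delta n$, Cauchy–Schwarz gives
$$\|\mathrm{mean}(p\omega)-m\|^2\le3^l\delta,\qquad \|\mathrm{Cov}(p\omega)\|_{\rm op}\le3^l\delta n. \tag{3}$$

The *system* $(n,j)$ is $\mathbb P_{t,b}$ on $n$ sites, with $j$ pins added to the data. Let $\mu$ be its posterior and $m$ the posterior mean. The system is *$\delta$-pure* on the event
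$$\|\mathrm{Cov}(\mu)\|_{\rm op}\le\delta n,\qquad \big|\|m\|^2-q\big|\le\delta,\qquad|\langle x,m\rangle-q|\le\delta .$$

### 3.3 Metropolis dynamics

Two configurations form an edge if they differ at exactly one site. For $\mu$ of full support, the Metropolis chain moves from $\sigma$ to a neighbor $\sigma'$ at rate $\min(1,\mu(\sigma')/\mu(\sigma))$. Its semigroup is $P_s=e^{-s\mathcal L}$, and its Dirichlet form is
$$\mathcal E_\mu(f)=\sum_{e=\{\sigma,\sigma'\}}c_e\,|\nabla_ef|^2,\qquad c_e=\min(\mu(\sigma),\mu(\sigma')),\quad \nabla_ef=f(\sigma)-f(\sigma').$$
We use this formula for unnormalized $\mu$ as well. It is monotone and superadditive in $\mu$.

## 4 Slow variance

For a signed measure $\alpha$, define its *slow variance*
$$\mathsf S^\tau_\mu(\alpha)=\sup_f\big\{2\alpha(f)-\mu(f^2)-\tau\mathcal E_\mu(f)\big\}.$$
For vector- or tensor-valued $\alpha$, take the mean over entries.

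By definition, $\mathsf S$ is $1$-homogeneous and subadditive in the pair $(\alpha,\mu)$, and decreasing in $\mu$ and in $\tau$. For $\alpha=u\mu$, the supremum is attained at $f=(1+\tau\mathcal L)^{-1}u$ and equals $\mu(uf)$. So the maximizer satisfies $|f|\le\max|u|$, the square root of $\mathsf S$ is a Hilbert norm in $\alpha$, and $\mathsf S^\tau_\mu(u\mu)\le\mu(u^2)$.

Put $G_s=\int_0^sP_r\,dr$. Checking on eigenfunctions gives
$$\mu((P_su)^2)\le\mathsf S^s_\mu(u\mu),\qquad\mathcal E_\mu(G_su)\le2s\,\mathsf S_\mu^s(u\mu), \tag{4}$$
$$\mathsf S^\tau_\mu(u\mu)\le\mu((P_su)^2)+\tfrac{3s}{\tau}\mathsf S^s_\mu(u\mu). \tag{5}$$

For a nonzero positive measure $\omega\le\mu$ with mean $m$, set
$$\mathsf A^\tau(\omega,\mu)=\mathsf S^\tau_\mu\big((\sigma-m)\omega\big),\qquad \mathsf B^\tau(\omega,\mu)=\mathsf S^\tau_\mu\big(\langle m,\sigma-m\rangle\omega\big).$$
Cauchy–Schwarz gives $\mathsf B\le\mathsf A$. The versions with $l$ pins are
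$$\mathsf A_l(\omega,\mu)=\mathbb E_I\sum_\xi\mathsf A(p_{I\xi}\omega,p_{I\xi}\mu),$$
and likewise $\mathsf B_l$. When $\omega=\mu$ we write one argument. If $\mu$ is a posterior, then $\mathsf A_l(\mu)$ is the expected value of $\mathsf A$ after $l$ more pins.

**Lemma 4.1 (A pin barely reduces slow variance).** *If $\|\mathrm{Cov}(\omega)\|_{\rm op}\le\delta n$ with $\delta$ small, then*
$$\mathsf A\le(1+C\sqrt\delta)\mathsf A_1,\qquad \mathsf B\le\mathsf B_1+C\sqrt\delta\,\mathsf A_1.$$

*Proof.* Let $m_{i\xi}$ be the mean of $p_{i\xi}\omega$. The function $\sum_\xi(m_{i\xi}-m)p_{i\xi}$ is affine in $\sigma_i$ and has $\omega$-mean zero. So it equals $\beta_i(\sigma_i-m_i)$ for a vector $\beta_i$, and $\|\beta_i\|\le C\sqrt\delta$ by (3). Thus
$$(\sigma-m)\omega=\mathbb E_i\sum_\xi(\sigma-m_{i\xi})p_{i\xi}\omega+\mathbb E_i\,\beta_i(\sigma_i-m_i)\omega .$$
Apply subadditivity to the first term and Cauchy–Schwarz to the second. This gives $\sqrt{\mathsf A}\le\sqrt{\mathsf A_1}+C\sqrt{\delta\mathsf A}$.

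Now take the inner product of the identity with $m$, writing $m=m_{i\xi}+(m-m_{i\xi})$ in the first term. This gives $\sqrt{\mathsf B}\le\sqrt{\mathsf B_1}+C\sqrt{\delta\mathsf A_1}$. ∎

**Lemma 4.2 (Higher degrees).** *Let $T_l$ be the mean of $\sigma^{\otimes l}$ under $\omega$. Then*
$$\mathsf S_\mu\big((\sigma^{\otimes l}-T_l)\omega\big)\le C^l\sum_{r<l}\mathsf A_r(\omega,\mu).$$

*Proof.* Let $p_r$ be the likelihood of the first $r$ pins, $\bar p_r$ its mean under $\omega$, and $m^r$ the mean of $p_r\omega$. Telescoping $p_r/\bar p_r$ gives
$$p_l-\bar p_l=\sum_{r<l}\frac{\bar p_l}{\bar p_{r+1}}\cdot\frac{\xi_{r+1}}4\,(\sigma-m^r)_{i_{r+1}}\,p_r .$$
Here $\bar p_l\le\bar p_{r+1}$ and $\mathsf S_\mu\le\mathsf S_{p_r\mu}$. The claim follows by averaging over $I$, because
$$\sigma_{i_1}\cdots\sigma_{i_l}=2^l\sum_\xi\xi_1\cdots\xi_l\,p_{I\xi}(\sigma).\qquad∎ \tag{6}$$

Next let $\mu$ be a probability measure and $x\sim\mu$. Let $Z$ be the state at time $s$ of the chain started from $x$. By reversibility, the law of $x$ given $Z$ is $\nu=P_s(Z,\cdot)$. Draw further pins from $x$. Let $m_l$ and $m_l+d_l$ be the means of $p_l\mu$ and $p_l\nu$ respectively.

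**Lemma 4.3 (Pins added after the dynamics).** *For all $\tau>0$,*
$$(1-4^l\tau/s)\,\mathbb E\|d_l\|^2\le\mathsf A_l^\tau(\mu).$$

*Proof.* Fix the pins and a coordinate $i$. Put $u=(\sigma-m_l)_i$ and $g=P_s(p_lu)/P_sp_l$, so that $(d_l)_i=g(Z)$. These pins contribute $X=\mu(g^2P_sp_l)$ to $\mathbb E(d_l)_i^2$.

Use the test function $f=P_sg$ in $\mathsf S^\tau_{p_l\mu}(up_l\mu)$. Reversibility gives $\mu(p_luf)=X$, and Jensen's inequality gives $\mu(p_lf^2)\le X$. Finally,
$$\mathcal E_{p_l\mu}(f)\le\mathcal E_\mu(P_sg)\le\mu(g^2)/s\le4^lX/s.\qquad∎$$

## 5 Sampling from the posterior

Let $\Omega_x=\{\sigma:\sigma\cdot x>0\}$ if $q>0$, and $\Omega_x=\mathcal X^n$ if $q=0$. Put $\mu^+=\mu(\cdot\mid\Omega_x)$. This conditioning handles the sign ambiguity, and it appears only in the analysis.

**Theorem 5.1 (Relaxation).** *Let $\mathcal K$ be admissible, $D\ge1$ and $n=N$. There is $\tau=N^{O(1)}$ such that for each $(t,b)\in\mathcal K$, with $\mathbb P_{t,b}$-probability at least $1-N^{-D}$, every monomial $u$ of degree at most $8$ satisfies*
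$$\big|(u\mu^+)P_\tau-\mu^+(u)\,\mu^+\big|_1\le N^{-D}.$$
*Here $P_\tau$ is the Metropolis semigroup of the unconditioned posterior $\mu$.*

By sampling a Brownian bridge from $0$ to $Y$, the algorithm obtains a path
$$Y_t=\tfrac t{\sqrt N}xx^\top+W_t,\qquad 0\le t\le\lambda,$$
where $W_t$ is a symmetric matrix Brownian motion.

Write $\mathbb P\lhd\mathbb P'$ if for every $K$ there is $D$ such that, for large $N$, events of $\mathbb P'$-probability at most $N^{-D}$ have $\mathbb P$-probability at most $N^{-K}$. This relation is transitive and is preserved by Markov kernels.

**Lemma 5.2 (Annealing path).** *Under the hypotheses of Theorem 1.1, there is a piecewise linear $b(t)$ such that $\{(t,b(t)):0\le t\le\lambda\}$ is admissible. There is also a process $y_t$, computable from $(Y_t)$ and fresh randomness in polynomial time on any polynomial grid, with the following properties.*

1. *$b(\lambda)=0$ and $y_\lambda=0$.*
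2. *Uniformly in $t$, $\mathrm{Law}(x,Y_t,y_t)\lhd\mathbb P_{t,b(t)}$. For symmetric $\pi$, we may first multiply $x$ by a random sign that does not depend on $t$.*
3. *For fixed $t,t'$, we have $|y_t-y_{t'}|\le N|t-t'|^{1/2}$ with probability $1-e^{-cN}$.*

**The algorithm.** Let $m=N^{2K+20}$ and $t_i=i\lambda/m$. Let $H_i$ be the Hamiltonian (1) built from $(t_i,b(t_i),Y_{t_i},y_{t_i})$, and let $\mu_i$ be its Gibbs measure.

1. Sample from the product measure $\mu_0$.
2. For $i=1,\dots,m$, run the Metropolis chain of $\mu_i$ for time $\tau$.
3. If $\pi$ is symmetric, multiply the result by a uniform sign.

Capping the number of Metropolis steps at a polynomial changes the output negligibly.

*Proof of Theorem 1.1.* Take $D$ large. By Theorem 5.1, Lemma 5.2 and a union bound, with probability $1-O(N^{-K-1})$ the following hold for all $i$:

- The conclusion of Theorem 5.1 holds for $\mu_i$.
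- The coefficients of the quartic polynomial $g=H_{i-1}-H_i$ have absolute sum at most $\epsilon=N^3m^{-1/2}$.

We have $\mu_{i-1}^+=e^g\mu_i^+/\mu_i^+(e^g)$ and $e^g=1+g+g^2/2+O(\epsilon^3)$. Therefore
$$|\mu_{i-1}^+P^{(i)}_\tau-\mu_i^+|_1\le C(N^{-D}+\epsilon^3).$$
Markov kernels contract $|\cdot|_1$, so these errors add up to at most $Cm(N^{-D}+\epsilon^3)=O(N^{-K-1})$.

At the start, $\mu_0(\Omega_x^c)$ is exponentially small, by Hoeffding's inequality under $\mathbb P_{0,b(0)}$ and Lemma 5.2(2). At the end, Lemma 6.1(c) below shows that $\mu_m^+$, symmetrized if $\pi$ is symmetric, is exponentially close to $\mu_m=\mu_Y$. ∎

### 5.1 Constructing the path

We use the following change of measure. Suppose that boundedly many vectors $\chi_l$ are revealed in order, after a $\sigma$-field $\mathcal F$ that determines $x$. Suppose that, given the past, $\chi_l\sim\mathcal N(s(\alpha_lx+e_l),sI)$, where $s\le\lambda$. Let $\mathbb P_0$ be the law of $(\mathcal F,\chi)$ when all $e_l=0$. Then for events $E$ determined by $(\mathcal F,\chi)$,
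$$\mathbb P\big(E,\ \max_l|e_l|^2\le A\log N\big)\le N^{CA}\,\mathbb P_0(E)^{1/2}. \tag{7}$$
To see this, set to zero every shift that exceeds the bound. The likelihood ratio then has second moment at most $N^{CA}$, and Cauchy–Schwarz applies.

*Proof of Lemma 5.2.* If $q_*=0$, take $b\equiv0$ and $y\equiv0$. So assume $q_*>0$. Properties 1 and 3 will be clear from the formulas.

**Step 1: a path from an informative start.** Let $(t_1,b_1)$ be regular with $F(b_1)>0$. Suppose we hold $(Y_t)_{t\le t_1}$ and a conditionally independent observation $y^0=b_1x+\sqrt{b_1}z$.

Set $q_{-1}=0$, $q_l=F(b_1+t_1q_{l-1})$ and $\alpha_l=\sqrt{q_l-q_{l-1}}$. The $q_l$ increase strictly to $\bar q=q(t_1,b_1)$. Fix $\ell$ such that $t_1F'(b_1+t_1r)<1$ for $r\in[q_\ell,\bar q]$, and put
$$b(t)=b_1+(t_1-t)q_\ell .$$
Then $b(t)+tr=b_1+t_1r'$ with $r'$ between $r$ and $q_\ell$. So $F(b(t)+tr)-r$ is positive for $r\le q_\ell$, is negative for $r>\bar q$, and has negative derivative in between. Hence $(t,b(t))$ is regular, with $q>0$.

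Let $B_l$ be independent Brownian motions in $\mathbb R^N$. For $l=0,\dots,\ell$, define in order:

- $\hat m_l=\eta\big(y^0+\sum_{r<l}\alpha_r\chi_r(0),\ b_1+t_1q_{l-1}\big)$, coordinatewise;
- the Euclidean unit vector $v_l$ obtained from $\hat m_0,\dots,\hat m_l$ by Gram–Schmidt, and the projection $\Pi_l$ onto the span of $v_0,\dots,v_l$;
- the process
$$\chi_l(t)=(I-\Pi_l)(Y_{t_1}-Y_t)v_l+(t_1-t)\alpha_l\sqrt N\sum_{r\le l}\alpha_rv_r+\Pi_l\big(B_l(t_1)-B_l(t)\big).$$

Finally put $y_t=y^0+\sum_l\alpha_l\chi_l(t)$.

Fix $t$ and let $s=t_1-t$. Condition on $x$, $Y_t$, $y^0$ and all $B_r(t)$. Condition also on $(Y_{t_1}-Y_t)v_r$ and $B_r(t_1)$ for $r<l$. This determines $v_l$. The noise in $Y_{t_1}-Y_t$, restricted to the orthogonal complement of $v_0,\dots,v_{l-1}$, is still fresh. Therefore $\chi_l(t)\sim\mathcal N(s(\alpha_lx+e_l),sI)$, with
$$|e_l|\le C\max_{r\le l}|x\cdot v_r-\alpha_r\sqrt N|.$$
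If all the $e_l$ were zero, $(x,Y_t,y_t)$ would have law exactly $\mathbb P_{t,b(t)}$.

It remains to bound the $e_l$. Take $t=0$. Under $\mathbb P_0$ the coordinates are i.i.d., and $\hat m_l$ is the posterior mean of $x$ given $y^0,\chi_0,\dots,\chi_{l-1}$. So $\langle\hat m_l,\hat m_r\rangle$ and $\langle x,\hat m_l\rangle$ have means $q_{\min(l,r)}$ and $q_l$. Since $\alpha_l>0$, Gram–Schmidt depends smoothly on these inner products. Hoeffding's inequality then gives
$$\mathbb P_0\big(|x\cdot v_l-\alpha_l\sqrt N|^2>A_l\log N\big)\le CN^{-cA_l}.$$
This event involves only the $\chi_r$ with $r<l$. Apply (7) inductively, with $A_0\ll A_1\ll\cdots$. For any $K$, it follows that $\max_l|e_l|^2=O_K(\log N)$ with true probability $1-N^{-K}$. Applying (7) at each $t$ now gives property 2.

If $\pi$ has nonzero mean, take $(t_1,b_1)=(\lambda,0)$, and we are done.

**Step 2: centered priors.** Here $F'(0)=\rho^2$, so our hypotheses force $\lambda\rho^2>1$. All pairs near $(\lambda,0)$ are then regular, with $q$ near $q_*$. Choose $t_1<\lambda$ close to $\lambda$.

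Let $u$ be a top unit eigenvector of $Y_{t_1}$, and set $\Pi=uu^\top$ and $\zeta=x\cdot u/\sqrt N$. Since $t_1\rho^2>1$, the top eigenvalue of $Y_{t_1}/\sqrt{t_1N}$ converges to a limit above $2$ [BN11]. By concentration, there is a constant $\alpha\in(0,1)$ such that $|\zeta|\ge2\alpha$ with probability $1-e^{-cN}$.

Let $\hat\zeta^2$ be $u^\top(Y_\lambda-Y_{t_1})u/((\lambda-t_1)\sqrt N)$, clipped to $[\alpha^2,1]$. Before clipping, it equals $\zeta^2$ plus a centered Gaussian of variance $O(1/N)$. For $t\in[t_1,\lambda]$ and fresh Brownian motions $B,B'$, put
$$\begin{aligned}\chi(t)={}&\frac{\alpha}{\hat\zeta}\Big[(I-\Pi)(Y_\lambda-Y_t)u+(\lambda-t)\hat\zeta^2\sqrt N\,u+\Pi\big(B(\lambda)-B(t)\big)\Big]\\&+\sqrt{1-\alpha^2/\hat\zeta^2}\,\big(B'(\lambda)-B'(t)\big).\end{aligned}$$
Given $x$, $(Y_r)_{r\le t}$ and $\hat\zeta$, this has law $\mathcal N(s(\alpha\,\mathrm{sgn}(\zeta)x+e),sI)$. Here $s=\lambda-t$ and $|e|\le C\sqrt N\,\big|\hat\zeta-|\zeta|\big|$. Set $y_t=\alpha\chi(t)$ and $b(t)=\alpha^2(\lambda-t)$.

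If $\pi$ is symmetric, replace $x$ by $\mathrm{sgn}(\zeta)x$. This multiplies probabilities for $(x,(Y_r))$ by at most $2$. If $\pi$ is not symmetric, the empirical distribution of the coordinates of $y_{t_1}$ reveals $\mathrm{sgn}(\zeta)$ except with probability $N^{-\omega(1)}$. We then multiply $y_t$ by this sign.

In both cases (7) gives property 2 on $[t_1,\lambda]$, jointly with $(Y_r)_{r\le t}$. On $[0,t_1]$, apply Step 1 with $y^0=y_{t_1}$, and use transitivity of $\lhd$. ∎

## 6 Relaxation of low-degree functions

Fix an admissible $\mathcal K$. From now on $N-\log^2N\le n\le N$, and all systems have at most $\log^4N$ pins. The only static input is the next lemma, proved in Appendix A.

**Lemma 6.1 (Phases).** *Let $\mu$ be the posterior without pins. The data determine a partition of $\mathcal X^n$ into at most two sets, called phases. For each $\delta>0$ there is $c>0$ such that (a)–(c) hold with probability $1-e^{-cN}$.*

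*(a) Every probability measure $\omega\le e^{cN}\mu$ supported on one phase has $\|\mathrm{Cov}(\omega)\|_{\rm op}\le\delta n$.*

*(b) Each phase $\Omega$ has $\mathcal E_\mu(\mathbf 1_\Omega)\le e^{-cN}$.*

*(c) The phase containing $x$ differs from $\Omega_x$ by mass at most $e^{-cN}$. For a fixed pair $(t,0)$ with $t,q>0$, also $\mu(\sigma\cdot x=0)\le e^{-cN}$; if moreover $\pi$ is not symmetric, then $\mu(\Omega_x^c)\le e^{-cN}$.*

*In addition:*

*(d) In the system $(n,j)$, the probability of not being $\delta$-pure is at most $Ce^{-cj}$. So is the expected posterior mass outside the phase of $x$.*

For a constant $M$, define
$$\mathsf Q_{n,j}(\tau)=\mathbb E\big[\mathsf A^\tau(\mu)+M\mathsf B^\tau(\mu)\big],$$
where $\mu$ is the posterior of the system $(n,j)$. Note that $\mathsf Q\le1+M$.

**Proposition 6.2 (Cavity contraction).** *There are constants $M,k,\Gamma,\delta$ and $\theta'<1$, depending only on $\pi$ and $\mathcal K$, such that for every fixed integer $D$ and all $\tau\ge1$,*
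$$\mathsf Q_{n,j}(\Gamma\tau)\le\theta'\mathcal M+\mathrm{err},\qquad \mathcal M=\max_{j'}\mathsf Q_{n-k,j'}(\tau),\qquad \mathrm{err}=O\big(\tau^{-1}+N^{-D}+\mathfrak e\big).$$
*Here $j'$ ranges over $[j-2D,\ j+\log^2N]$. The number $\mathfrak e$ is the largest probability that one of the systems $(n,j')$ or $(n-k,j')$ is not $\delta$-pure.*

*Proof of Theorem 5.1.* Let $D'$ be large compared with $D$. Iterate Proposition 6.2, with exponent $D'$, a total of $R=O(\log N)$ times, where $(\theta')^R\le N^{-D'}$. Start from $j_0=\Theta(\log N)$ pins. Choose $j_0$ so that $j_0-2D'R$ pins still give $\mathfrak e\le N^{-D'}$, using Lemma 6.1(d). With $\tau=\Gamma^RN^{D'}=N^{O(1)}$, we obtain
$$\mathsf Q_{N,j_0}(\tau)\le CN^{-D'}.$$

We now remove the pins. Let $\Omega$ be a phase and $\omega=\mathbf 1_\Omega\mu$. For any probability measure $\mu'$, the bound $\mathsf S(u\mu')\le\mu'(u^2)$ gives
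$$\mathsf A(\mathbf 1_\Omega\mu',\mu')\le2\mathsf A(\mu')+C\min\big(\mu'(\Omega),\mu'(\Omega^c)\big).$$
Apply this to the pinned posterior. By Lemma 6.1(d), $\mathbb E\,\mathsf A_{j_0}^\tau(\omega,\mu)\le CN^{-D'}$.

Suppose $\mu(\Omega)\ge N^{-D-1}$. Then Lemma 6.1(a) applies to every pinned version of $\omega$, with an arbitrarily small constant $\delta'$. Choose $\delta'$ so that $(1+C\sqrt{\delta'})^{j_0}\le N$. Lemma 4.1 then gives $\mathsf A_r(\omega,\mu)\le N\mathsf A_{j_0}(\omega,\mu)$ for $r\le8$.

Let $u$ be a monomial of degree at most $8$, with mean $\bar u$ under $\omega$. By (4) and Lemma 4.2,
$$\big|((u-\bar u)\omega)P_\tau\big|_1^2\le\mathsf S_\mu^\tau\big((u-\bar u)\omega\big)\le CN^9\mathsf A^\tau_{j_0}(\omega,\mu).$$
Also $|\omega P_\tau-\omega|_1\le2\tau\mathcal E_\mu(\mathbf 1_\Omega)$, which is exponentially small by Lemma 6.1(b).

Since $x$ is a sample from $\mu$, its phase has mass at least $N^{-D-1}$ with probability $1-2N^{-D-1}$. Markov's inequality and Lemma 6.1(c) finish the proof. ∎

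## 7 Proof of the cavity contraction

In the system $(n,j)$, single out the first $k$ sites and write configurations as $(a,\sigma)$. Condition on the number $h$ of pins that fall on these sites.

The data involving only the other sites form the *cavity system* $(n-k,j-h)$. In this section $\mu$ denotes its posterior and $m$ its mean.

Let $\varpi$ be the posterior of $a$ given the data involving only the first $k$ sites. It is independent of the cavity system. Gaussian likelihood ratios are log-normal, so $\mathbb E[1/\min\varpi]\le C3^h$.

The remaining data are the rows $g_i=\sqrt{t/N}\,x_i\,x_{>k}+z_i$ for $i\le k$, where the $z_i$ are standard Gaussian vectors. Put
$$e_a(\sigma)=\exp\Big(\sqrt{\tfrac tN}\sum_{i\le k}a_i\,g_i\cdot\sigma-\tfrac t{2N}|a|^2|\sigma|^2\Big),\qquad w=\sum_a\varpi(a)e_a .$$
The full posterior is proportional to $\omega(a,\sigma)=\varpi(a)e_a(\sigma)\mu(\sigma)$.

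Let $\mathbb E_g$ and $L^p$ refer to *standard* Gaussian $g$. The true law of $g$ has density $\omega(1)$ with respect to this. So, by homogeneity, the expected slow variance of a centered function $U$ is $\mathbb E\,\mathbb E_g\,\mathsf S_\omega(U\omega)$.

All positive and negative moments of $e_a(\sigma)$ are bounded, uniformly over $\sigma\in[-1,1]^{n-k}$. By Jensen's inequality, the same holds for mixtures of the $e_a(\sigma)$.

For a finitely supported signed measure $\Lambda$ on $[-1,1]^{n-k}$, define
$$\mathcal N(\Lambda)^2=\sum_{l\ge0}\frac{C_0^l}{l!}\|\Lambda(\sigma^{\otimes l})\|^2,\qquad C_0=1+7k\bar t .$$
Then
$$|\Lambda(e_a)|\ \text{ and }\ \|\Lambda(\sigma e_a)\|\ \text{ have $L^8$ norm at most }\mathcal N(\Lambda). \tag{8}$$
Indeed, Gaussian hypercontractivity [Nel73] bounds the $L^8$ norm of $\Lambda(e_a)$ by the $L^2$ norm of $\Lambda(e_{\sqrt7a})$. The square of the latter is $\Lambda^{\otimes2}\exp(7t|a|^2\sigma\cdot\sigma'/N)$, which we expand in powers. The vector version follows by Minkowski's inequality.

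For $s\ge\tau$, put
$$\mathsf T=\sum_l\frac{C_0^l}{l!}\,\mathsf S^s_\mu\big((\sigma^{\otimes l}-\mu(\sigma^{\otimes l}))\mu\big).$$
Use Lemma 4.2 for $l\le\frac12\log^2N$, and the trivial bound for larger $l$. If the cavity system has between $j-2D$ and $j+O(1)$ pins, this gives
$$\mathbb E\,\mathsf T\le C\mathcal M+\mathrm{err}. \tag{9}$$

Finally, let $Z$ and $\nu=P_s(Z,\cdot)$ be as in Lemma 4.3, for the cavity dynamics. Write $m+d$ for the mean of $\nu$, and $\kappa=\langle m,d\rangle$. By (4), for the same range of pins,
$$\mathbb E_Z\,\mathcal N(\nu-\mu)^2\le\mathsf T,\qquad \mathbb E\big[\|d\|^2+M\kappa^2\big]\le\mathcal M. \tag{10}$$

### 7.1 Removing spins from the dynamics

**Lemma 7.1.** *Let $U(a,\sigma)=U_0(a)+\langle U_1,\sigma\rangle$, where $|U_0|\le2$, $\|U_1\|\le2$ and $\omega(U)=0$. The coefficients may depend on all the data. Put $\phi=\sum_a\varpi(a)U(a,\cdot)e_a$. Then for all $\tau'>0$,*
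$$\mathbb E_g\,\mathsf S^{\tau'}_\omega(U\omega)\le\mathbb E_Z\mathbb E_g\frac{\nu(\phi)^2}{\nu(w)}+\frac{C(1+s\mathsf T)}{\tau'\min\varpi}.$$
*The first term on the right is at most $C\mathsf T$.*

*Proof.* Let $f$ be the maximizer, so $|f|\le4$. Fix any $a^0$ and put $f_0=f(a^0,\cdot)$. Let $\underline w(\sigma)=\min_a\varpi(a)e_a(\sigma)$.

Replacing $f$ by $f_0$ changes $2\omega(Uf)-\omega(f^2)$ by at most $C\mu\big(w\sum_e|\nabla_ef|\big)$, where $e$ ranges over the edges of $\mathcal X^k$. These edges contribute at least $\mu\big(\underline w\sum_e|\nabla_ef|^2\big)$ to $\mathcal E_\omega(f)$. So the net cost of the replacement is at most $C\mu(w^2/\underline w)/\tau'$. Its $\mathbb E_g$ is at most $C/(\tau'\min\varpi)$.

Since $I=P_s+\mathcal LG_s$, what remains is
$$2\mu(\phi f_0)-\mu(wf_0^2)=\mu\big(2f_0P_s\phi-f_0^2P_sw\big)+2\mathcal E_\mu(G_s\phi,f_0)-\mathcal E_\mu(G_sw,f_0^2).$$
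Maximizing pointwise, the first term is at most $\mu\big((P_s\phi)^2/P_sw\big)=\mathbb E_Z[\nu(\phi)^2/\nu(w)]$.

The cavity edges at $a=a^0$ contribute at least $\sum_ec_e\underline w_e|\nabla_ef_0|^2$ to $\mathcal E_\omega(f)$. Here $c_e$ are the weights of $\mu$, and $\underline w_e$ is the smaller value of $\underline w$ on $e$. So the other two terms have net cost at most
$$\frac C{\tau'}\sum_ec_e\,\frac{|\nabla_eG_s\phi|^2+|\nabla_eG_sw|^2}{\underline w_e}.$$
The functional $\nabla_eG_s$ is a signed measure that does not depend on $g$. By Cauchy–Schwarz and (8), the $\mathbb E_g$ of the fraction is at most $C\mathcal N(\nabla_eG_s)^2/\min\varpi$. By (4), $\sum_ec_e\,\mathcal N(\nabla_eG_s)^2\le2s\mathsf T$. This proves the inequality.

For the last claim, note that $\nu(\phi)=(\nu-\mu)(\phi)$, and use (8) and (10). ∎

### 7.2 Choosing the number of pins

We want $\nu-\mu$ to act like a shift of the mean, with small *relative* error. Let $[v]$ denote the point mass at $v$, and set
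$$\Lambda=\nu-\mu-[m+d]+[m].$$

**Lemma 7.2.** *For every $\varepsilon>0$ there are $R_0$ and $\Gamma_0$ with the following property. If $\delta$ is small enough, there are $j_*\in[j,j+R_0]$ and $s\in[\tau,\Gamma_0\tau]$ such that the system $(n-k,j_*)$ satisfies*
$$\mathbb E\,\mathcal N(\Lambda)^2\le\varepsilon\mathcal M+\mathrm{err}.$$

*Proof.* We have $\|(m+d)^{\otimes l}-m^{\otimes l}\|\le l\|d\|$. So, as in (9), there is $J=J(\varepsilon)$ such that the terms with $l>J$ contribute at most $\frac\varepsilon2\mathcal M+\mathrm{err}$. Let $\varepsilon'$ be small in terms of $\varepsilon$ and $J$.

*Pigeonhole.* Put $R=\lceil1/\varepsilon'\rceil$ and let $L$ be a large constant. For $0\le r\le R$, set $j_r=j+rJ$ and $s_r=L^{2(R-r)}\tau$. Let $X_r=\mathbb E\|d_0\|^2$ and $X_r^+=\mathbb E\|d_J\|^2$, computed in the system $(n-k,j_r)$ at time $s_r$.

Apply Lemma 4.3 at time scale $Ls_{r+1}$, and then (5) with $s=s_{r+1}$. For $L$ large this gives $X_r^+\le X_{r+1}+\varepsilon'\mathcal M$. Summing over $r$,
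$$\sum_{r<R}(X_r^+-X_r)\le(1+R\varepsilon')\mathcal M .$$
So some $r<R$ has $X_r^+-X_r\le2\varepsilon'\mathcal M$. Take $(j_*,s)=(j_r,s_r)$. Lemma 4.3 also gives $\mathbb E\|d_l\|^2\le2\mathcal M$ for $l\le J$.

*The sequence $d_l$ is nearly a martingale.* Condition on the data, $Z$, and the first $l$ new pins. The sequence $m_l+d_l$ is a martingale. Knowing $Z$ changes the probability of the next sign $\xi$ at site $i$ by $\xi(d_l)_i/4$. So on the pure event, (3) shows that the conditional drift of $d_l$ has norm at most $C_J\sqrt\delta\,\|d_l\|$. Expanding $\|d_{l+1}\|^2$ and summing gives
$$\sum_{l<J}\mathbb E\|d_{l+1}-d_l\|^2\le(2\varepsilon'+C_J\sqrt\delta)\mathcal M+\mathrm{err}. \tag{11}$$

*From means to moments.* Let $l\le J$. By the chain rule for conditional probabilities,
$$\nu(p_{I\xi})=\prod_{u\le l}p_{i_u\xi_u}(m_{u-1}+d_{u-1}),\qquad \mu(p_{I\xi})=\prod_{u\le l}p_{i_u\xi_u}(m_{u-1}).$$
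Telescope the difference of these products. Compare it with the same telescoping for $(m,d)=(m_0,d_0)$. This gives
$$|\Lambda(p_{I\xi})|\le C_J\sum_u|(d_{u-1}-d)_{i_u}|+C_J\sum_{u\ne v}|d_{i_u}|\,|(m_{v-1}-m)_{i_v}| .$$
Square, and average over $I$ and $\xi$. Every sign pattern has probability at least $4^{-J}$, so (11) controls the first sum. In the second sum, average first over the later of $i_u,i_v$, and use (3). On the pure event this gives $C_J\delta\|d\|^2$. By (6),
$$\mathbb E\|\Lambda(\sigma^{\otimes l})\|^2\le C_J(\varepsilon'+\sqrt\delta)\mathcal M+\mathrm{err}.\qquad∎$$

### 7.3 Reduction to the scalar channel

Let $(\bar a,\bar\sigma)$ be the mean of the full posterior, and put $\alpha=1/(2+\bar t)$. We apply Lemma 7.1 to two functions:
$$U^{\mathsf A}=a_1-\bar a_1,\qquad U^{\mathsf B}=\frac\alpha k\sum_{i\le k}\bar a_i(a_i-\bar a_i)+(1-\alpha)\langle\bar\sigma,\sigma-\bar\sigma\rangle .$$
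By exchangeability, the expected slow variance of $U^{\mathsf A}$ equals $\mathbb E\mathsf A$ for the full system. Averaging $U^{\mathsf B}$ over all choices of the $k$ sites gives the function that defines $\mathsf B$. So by convexity, the expected slow variance of $U^{\mathsf B}$ is at least $\mathbb E\mathsf B$.

Suppose $h=0$. Let $\varpi^\circ$ be the product posterior of $a$ given $y_1,\dots,y_k$ alone. Then $\mathbb E|\varpi-\varpi^\circ|_1\to0$. Define $U^\circ,\phi^\circ,w^\circ$ by replacing $(\varpi,\mu)$ with $(\varpi^\circ,[m])$.

**Lemma 7.3.** *Suppose $\|\mathrm{Cov}(\mu)\|_{\rm op}\le\delta(n-k)$. Put $\iota=\mathcal N(\Lambda)$ and $\varepsilon_0=(\delta^{1/4}+|\varpi-\varpi^\circ|_1)^{1/4}$. For both choices of $U$,*
$$\mathbb E_g\frac{\nu(\phi)^2}{\nu(w)}\le\mathbb E_g\frac{\phi^\circ(m+d)^2}{w^\circ(m+d)}+C\big(\iota^2+\iota\|d\|+\varepsilon_0\|d\|^2\big).$$

*Proof.* Under $\mu^{\otimes2}$, both $\langle\sigma,\sigma'\rangle$ and $\langle\sigma,m\rangle$ have mean $\|m\|^2$ and variance $O(\delta)$. Hence $\|\mu(\sigma^{\otimes l})-m^{\otimes l}\|^2\le Cl\sqrt\delta$, and $\mathcal N(\mu-[m])\le C\delta^{1/4}$.

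By (8), the coefficients of $U$ and $U^\circ$ therefore differ by $O(\varepsilon_0^4)$ in $L^2$. They are bounded, so they differ by $O(\varepsilon_0)$ in $L^8$.

Since $\mu(\phi)=\phi^\circ(m)=0$,
$$\nu(\phi)-\phi^\circ(m+d)=\Lambda(\phi)+([m+d]-[m])(\phi-\phi^\circ).$$
Also $\mathcal N([m+d]-[m])\le C\|d\|$. So (8) gives three bounds:

- $\nu(\phi)-\phi^\circ(m+d)$ is $O(\iota+\varepsilon_0\|d\|)$ in $L^4$;
- $\phi^\circ(m+d)$ is $O(\|d\|)$ in $L^8$;
- $\nu(w)-w^\circ(m+d)$ is $O(\iota+\varepsilon_0)$ in $L^4$.

Both denominators have bounded negative moments, so Hölder's inequality finishes the proof. ∎

After averaging over $y_1,\dots,y_k$, the main term describes $k$ independent scalar experiments. In each we draw $a\sim\pi$ and observe
$$ba+\sqrt b\,z\qquad\text{and}\qquad g=\sqrt{t/N}\,a\,(m+d)+z' .$$
Let $\eta^1$ be the posterior mean of $a$. Let $\eta^0$ be the same estimator computed as if $d$ were $0$. The main terms for $U^{\mathsf A}$ and $U^{\mathsf B}$ are
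$$\Phi^{\mathsf A}=\mathbb E(\eta^1-\eta^0)^2,\qquad\Phi^{\mathsf B}=\mathbb E\Big(\frac\alpha k\sum_{i\le k}\eta_i^0(\eta^1_i-\eta^0_i)+(1-\alpha)\kappa\Big)^2 .$$

**Lemma 7.4.** *There are $M$, $k$ and $\theta_1<1$ such that, if $\delta$ is small, $\big|\|m\|^2-q\big|\le\delta$ and $|\kappa|\le3\delta$, then*
$$\Phi^{\mathsf A}+M\Phi^{\mathsf B}\le(\theta_1+C\delta)\big(\|d\|^2+M\kappa^2\big).$$

*Proof.* Put $t'=t(n-k)/N\le t$ and $\gamma=b+t'\|m\|^2$. Then $\eta^1$ is the posterior mean in a scalar channel of strength $\gamma+2t'\kappa+t'\|d\|^2$. Also $\eta^0=\eta_{t'\kappa}$, where
$$\eta_r=\eta\big((\gamma+r)a+\sqrt\gamma z,\ \gamma\big).$$
The functions $\mathbb E(a-\eta_r)^2$ and $\mathbb E\,\eta_r(a-\eta_r)$ have bounded second derivatives in $r$. At $r=0$, their values are $\rho-F(\gamma)$ and $0$. Their first derivatives there are
$$-2\mathbb E[Va(a-\eta)]=-2F'(\gamma),\qquad \mathbb E[Va(a-2\eta)]=\mathbb E[V(V-\eta^2)]\in[-1,F'(\gamma)].$$

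By orthogonality, $\Phi^{\mathsf A}=\mathbb E(a-\eta^0)^2-\mathbb E(a-\eta^1)^2$. Using (2),
$$\begin{aligned}\Phi^{\mathsf A}&=F(\gamma+2t'\kappa+t'\|d\|^2)-F(\gamma)-2t'\kappa F'(\gamma)+O(\kappa^2)\\&\le(\theta+C\delta)\|d\|^2+C_1\kappa^2 .\end{aligned}$$

Similarly, $\mathbb E\,\eta^0(\eta^1-\eta^0)=\mathbb E\,\eta^0(a-\eta^0)=\beta\kappa$, where $-\bar t-C\delta\le\beta\le\theta+C\delta$. Put $\theta_2=1-\alpha(1-\theta)<1$. Our choice of $\alpha$ gives $0\le1-\alpha+\alpha\beta\le\theta_2+C\delta$. Splitting $\Phi^{\mathsf B}$ into squared mean and variance, and using $\kappa^2\le\|d\|^2$,
$$\Phi^{\mathsf B}\le(\theta_2+C\delta)\kappa^2+\Phi^{\mathsf A}/k\le(\theta_2+C\delta)\kappa^2+C_2\|d\|^2/k .$$
The constants $C_1,C_2$ do not depend on $M$ or $k$. Choose $M$ with $\theta_2+C_1/M<1$, and then $k$ with $\theta+MC_2/k<1$. ∎

### 7.4 Putting the pieces together

*Proof of Proposition 6.2.* Take $M,k,\theta_1$ from Lemma 7.4, and $j_*,s$ from Lemma 7.2. By Lemma 4.1,
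$$\mathsf Q_{n,j}(\Gamma\tau)\le(1+C\sqrt\delta)^{R_0}\,\mathsf Q_{n,j_*}(\Gamma\tau)+\mathrm{err}.$$
In the system $(n,j_*)$, apply Lemma 7.1 to $U^{\mathsf A}$ and $U^{\mathsf B}$ with $\tau'=\Gamma\tau$. There are three cases.

- The event $h>2D$ has probability at most $(kj_*/n)^{2D}\le N^{-D}$.
- The event $1\le h\le2D$ has probability $o(1)$. Given such an $h$, Lemma 7.1 and (9) give the bound $C\mathcal M+\mathrm{err}$.
- If $h=0$, we use Lemmas 7.3 and 7.4. Their hypotheses fail with probability $O(\mathfrak e)$. For $\kappa$, this follows from Markov's inequality and the identity $\kappa=\mathbb E[\langle x_{>k},m\rangle-\|m\|^2\mid\text{cavity data},Z]$. The main term is always bounded, so the failures cost only $\mathrm{err}$.

Recall that $\varpi$ is independent of $d$. Combining these bounds with (9), (10) and Lemma 7.2 gives
$$\mathsf Q_{n,j_*}(\Gamma\tau)\le\Big(\theta_1+C\sqrt\varepsilon+C\delta^{1/16}+\frac{C\Gamma_0}\Gamma+o(1)\Big)\mathcal M+\mathrm{err}.$$
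Here $C$ does not depend on $\varepsilon$, $\delta$ or $\Gamma$. Choose $\varepsilon$ small, then $\delta$ small, and finally $\Gamma$ large. ∎

## A Static estimates

We prove Lemma 6.1. The first step is the Franz–Parisi argument of [EK18], together with the lower bound of [KXZ16].

**Step 1: the overlap concentrates.** We claim that for each $\epsilon>0$ there is $c>0$ with
$$\mathbb E\,\mu\big(\big||\langle\sigma,x\rangle|-q\big|>\epsilon\big)\le e^{-4cN}. \tag{12}$$
We take $n=N$; otherwise $t$ changes only by a factor $1-o(1)$.

For $t\le t_0$, the matrix part of $H$ is $O(\sqrt{t_0}N)$ uniformly in $\sigma$, with probability $1-e^{-cN}$. Also $|q-F(b)|\le t_0$. So for $t_0$ small, (12) follows from Hoeffding's inequality for the product posterior. From now on assume $t\ge t_0$.

Define
$$\psi(\gamma,s)=\mathbb E\log\sum_a\pi(a)e^{a(sx_1+\sqrt\gamma z)-\gamma a^2/2},\qquad\Psi(r)=\psi(b+tr,b+tr)-\frac{tr^2}4 .$$
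Then $\Psi'(r)=\frac t2(F(b+tr)-r)$, so $q$ is the unique maximizer of $\Psi$ on $[0,\infty)$.

The difference $\psi(\gamma,\gamma)-\psi(\gamma,-\gamma)$ is the relative entropy between the laws of $h$ and $-h$ in the scalar channel. It is nonnegative, and it is positive if $\gamma>0$ and $\pi$ is not symmetric. Since $\psi$ is convex in $s$, we get $\psi(\gamma,s)\le\psi(\gamma,\gamma)$ for $|s|\le\gamma$.

Let $\mathcal Z$ be the partition function, and let $R$ be the overlap of two replicas. Along the path of parameters $(ut,\ b+(1-u)tq)$ for $u\in[0,1]$, the derivative of $\frac1N\mathbb E\log\mathcal Z$ is
$$\tfrac t4\,\mathbb E[R^2-2qR]\ge-\tfrac{tq^2}4 .$$
Hence $\frac1N\mathbb E\log\mathcal Z\ge\Psi(q)$.

Now fix $x$, and restrict to the slab $|\langle\sigma,x\rangle-r|\le\epsilon'$. There the signal term of $H/N$ satisfies
$$\tfrac t2\langle\sigma,x\rangle^2\le tr\langle\sigma,x\rangle-\tfrac{tr^2}2+t\epsilon'^2 .$$
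Interpolate between the linear noise $\sqrt{t|r|}\,z'\cdot\sigma$ and the quadratic noise, subtracting half the variance from each. The derivative of the expected restricted free energy is
$$-\tfrac t4\,\mathbb E[R^2-2|r|R]\le\tfrac{tr^2}4 .$$
So, for all but an exponentially unlikely set of $x$, the expected restricted free energy is at most
$$\psi(b+t|r|,\ b+tr)-\tfrac{tr^2}4+C\epsilon'\le\Psi(|r|)+C\epsilon'.$$

Given $x$, all these free energies concentrate exponentially, by Gaussian concentration. Also $\mathbb E[\log\mathcal Z\mid x]$ has bounded differences in $x$. A union bound over finitely many slabs proves (12).

If $b=0$, $q>0$ and $\pi$ is not symmetric, the last inequality has a fixed gap near $r=-q$. Together with (12), this gives the last sentence of (c).

**Step 2: the second moment is nearly rank one.** Write $\approx$ for equality up to an error that vanishes with $\epsilon$. Since $x$ is a posterior sample, (12) and Markov's inequality give
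$$\mu^{\otimes2}\big(\big||R|-q\big|>\epsilon\big)\le e^{-3cN}$$
with probability $1-e^{-cN}$.

For a probability measure $\omega\le e^{cN}\mu$, put $\Sigma_\omega=\omega(\sigma\sigma^\top)/n$. Any two such measures satisfy
$$\mathrm{tr}(\Sigma_\omega\Sigma_{\omega'})=(\omega\otimes\omega')(R^2)\approx q^2 .$$
Hence $\Sigma_\omega\approx\Sigma_\mu$ in Frobenius norm. If $q=0$, then $\Sigma_\omega\approx0$, and the whole lemma follows with a single phase. So assume $q>0$.

Project $\sigma/\sqrt n$ onto the top two eigenvectors of $\Sigma_\mu$. Condition on the heaviest cell of an $\epsilon$-grid in this plane. The resulting $2\times2$ second moment matrix is nearly rank one, so the second eigenvalue of $\Sigma_\mu$ is $\approx0$. Since $\mathrm{tr}\,\Sigma_\mu\le1$, the first eigenvalue is $\approx q$.

Let $v$ be the top eigenvector, scaled so that $\|v\|^2=q$. Then
$$\Sigma_\omega\approx vv^\top/n\quad\text{in operator norm, for all probability measures }\omega\le e^{cN}\mu. \tag{13}$$

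**Step 3: the phases.** Let the phases be $\{\langle\sigma,v\rangle\ge0\}$ and its complement.

Apply (13) to $\mu$ conditioned on $|\langle\sigma,v\rangle|$ being too large, and then on its being too small. This shows that $|\langle\sigma,v\rangle|\approx q$ outside a set of mass $2e^{-cN}$. One move changes $\langle\sigma,v\rangle$ by at most $2/\sqrt n$, which gives (b).

Combined with (13), it also shows that a probability measure $\omega\le e^{cN/2}\mu$ on one phase has mean $\approx\pm v$ and $\|\mathrm{Cov}(\omega)\|_{\rm op}/n\approx0$. This is (a).

With exponentially high probability $\langle x,v\rangle\approx\pm q$. Consider the part of the phase of $x$ where $\sigma\cdot x\le0$. If it had mass at least $e^{-cN/2}$, its mean would have overlap $\approx q>0$ with $x$, which is impossible. The other phase is handled in the same way. This proves (c).

Finally, let $\bar m\in[-1,1]^n$ be the mean of the heavier phase. Then $\langle x,\bar m\rangle\approx\pm q$, according to the phase of $x$. By Hoeffding's inequality, the sign of $\sum_{u\le j}\xi_u\bar m_{i_u}$ identifies that phase, except with probability $Ce^{-cj}$.

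The same holds for a fresh sample from the pinned posterior, since it has the same joint law with the data as $x$. So the other phase has expected posterior mass at most $Ce^{-cj}$. On the phase of $x$, the pinned posterior is at most $e^{cN/2}\mu$, so its mean and covariance are as above. Markov's inequality now gives (d). ∎
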